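# A Nearly Tight Memory–Regret Trade-off for Competing with a Nonstationary Distance Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard online algorithms for tracking a Mahalanobis metric on $\mathbb R^n$ store at least one $n\times n$ matrix. We study how much memory is needed to predict as well as a drifting metric. The constraints are arbitrary but fixed in advance, and the losses are convex and Lipschitz. Data differences, and the metric's squared distances on the observed pairs, are bounded by one. The learner outputs a score for each pair and need not output a positive semidefinite matrix.

For every fixed $c>0$ and every $k\ge1$, we give a randomized algorithm that uses $\tilde O(nk^{1+c})$ bits and $\tilde O(k^{1+c})$ arithmetic operations per nonzero input entry. With high probability, its dynamic regret on every interval $I$ is $\tilde O\big(|I|/\sqrt k+\sqrt{|I|(1+\tau)}\big)$. Here $\tau$ is the initial trace of the metric plus its nuclear-norm path length. Conversely, if $k\le n/50$ and $n\le\tau\le T$, every learner with $nk$ bits has worst-case regret $\Omega(T/\sqrt k+\sqrt{T\tau})$ over $T$ rounds.

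## 1 Introduction

Nearest-neighbor rules, clustering and retrieval all depend on a distance. Metric learning fits this distance to pairs labeled similar or dissimilar. When the meaning of similarity changes over time, the fit must be maintained online. Greenewald, Kelley and Hero [1] posed this tracking problem and asked for low dynamic regret on every time interval. Their algorithm, COMID-SADL, runs logarithmically many mirror descent learners. Each stores an $n\times n$ matrix and shrinks its eigenvalues after every constraint.

Using a metric takes much less space. By the Johnson–Lindenstrauss lemma, $\tilde O(\epsilon^{-2})$ linear features preserve its distances on a given list of pairs up to a factor $1\pm\epsilon$. We ask whether about $n/\epsilon^2$ memory also suffices for learning, without slowing the learning down.

There are three obstacles. The gradient matrices do not commute, so applying them to a sketch in order of arrival does not simulate matrix exponentiated gradient. The gradients depend on the learner's predictions, and hence on its sketch. Finally, the cost cannot be polynomial in the trace of the metric, since the Euclidean metric already has trace $n$.

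We show that the answer is yes, up to logarithms and an arbitrarily small loss in the exponent, for a learner that outputs scores and faces a sequence fixed in advance. Our base learner is a tree of CAscaded Lossless Filters (CALF). Each node guarantees that its gradients are nearly uncorrelated with a family of slowly moving quadratic forms. Its parent can then treat the node's whole gradient sequence as one small update. Nodes near the root need large sketches but are few, while nodes near the leaves are numerous but need small sketches. Combining such trees over dyadic intervals gives a strongly adaptive tracker, CALF-SADL.

### 1.1 Related Work

Online metric learners such as [3, 4] and the trackers of [1, 2] maintain full matrices. Building on strongly adaptive learning [5], the trackers obtain regret $\tilde O((1+\gamma)\sqrt{|I|})$ for path length $\gamma$. The optimal order $\sqrt{(1+\gamma)|I|}$ is now known for general convex problems, up to logarithms [6].

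Matrix exponentiated gradient [7] gives regret growing as the square root of the trace. It underlies the near-optimal matrix prediction algorithm of Hazan, Kale and Shalev-Shwartz [8], which takes $\tilde O(n^3)$ time per round. For similarity prediction on graphs, [9] obtains polylogarithmic time with a weaker mistake bound. Sketched matrix multiplicative weights [10, 11, 12] avoids eigendecompositions but still needs the cumulative gradient matrix.

The closest work is that of Buzaglo, Garber, Hazan and Shamir [13]. They obtain nearly optimal regret for oblivious online PCA in linear memory, by analyzing Oja's algorithm at complex step sizes. Their gains are linear in the matrix, so the gradients do not depend on the learner and a rank-one comparator is optimal. Neither property holds here. Theorem 2 shows that, for hinge losses, $O(n)$ bits cannot give vanishing average regret.

Several of our tools are borrowed:

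- Complex analysis relates ordered matrix products to sums in [13] and in the trace inequalities of Sutter, Berta and Tomamichel [14].
- Learners pass offsets to one another in online boosting [15].
- Independent sketches are spent one at a time in robust streaming [16], and sample sizes are balanced across levels in multilevel Monte Carlo [17].
- Our filter is a lossless scattering junction, as in wave digital filters [18].
- Dynamic regret is reduced to static regret by enlarging the feature space in [19, 20].

The lower bound uses a standard counting argument, in the spirit of those for distance sketches [21]. The main new ingredient is the recursion of Section 4 and the certificate that it propagates.

Section 2 states the problem. Sections 3 and 4 give the filter and the algorithm. Section 5 states the bounds, Section 6 draws consequences, and Section 7 concludes. The proofs are in Sections 8–11.

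## 2 Problem Formulation

In round $t=1,\dots,T$ the learner sees a pair $x_t,x_t'\in\mathbb R^n$ whose difference $u_t=x_t-x_t'$ satisfies $\|u_t\|\le1$. It outputs a score $\hat a_t\in[-1,1]$ and then receives a convex, 1-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$. The pairs and losses are fixed before the learner draws its random bits. The horizon $T$ is known.

A comparator is a sequence $\mathbf w=\{(M_t,\mu_t)\}$ of metrics $M_t\succeq0$ and thresholds $\mu_t\in[0,1]$, with $u_t^\top M_tu_t\le1$. Its score is $u_t^\top M_tu_t-\mu_t$.

The main example has a label $y_t=+1$ for similar pairs and $y_t=-1$ for dissimilar pairs, with the hinge loss of margin $\theta$:
$$\ell_t(a)=(\theta+y_ta)_+ .\tag{1}$$
For bounded data and metrics, this is the constraint loss of [1] after rescaling. We do not add their regularizer to the loss. The comparator's trace appears in the regret bound instead.

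For an interval $I=[q,s]$, the dynamic regret and the path length are
$$R_{\mathbf w}(I)=\sum_{t\in I}\big[\ell_t(\hat a_t)-\ell_t(u_t^\top M_tu_t-\mu_t)\big],$$
$$\gamma_{\mathbf w}(I)=\sum_{q\le t<s}\big(\|M_{t+1}-M_t\|_*+|\mu_{t+1}-\mu_t|\big).$$
Here $\|\cdot\|_*$ is the nuclear norm. For metrics of rank at most $r$, these increments exceed the Frobenius increments used in [1] by a factor of at most $\sqrt{2r}$.

Memory means the number of bits kept between rounds. We write $\|\cdot\|$ for Euclidean and operator norms and $\mathrm{nnz}(u)$ for the number of nonzero entries. The symbol $C_L$ denotes constants depending only on $L$.

## 3 Lossless Filter Update

Fix a coupling $\rho\in(0,1]$. The filter has a state $v_t\in\mathbb R^n$. In round $t$ it reads a scalar $s_t$ and emits a scalar $s_t^+$:
$$r_t=\frac{2(s_t-\rho\,u_t^\top v_t)}{1+\rho^2\|u_t\|^2},\qquad v_{t+1}=v_t+\rho\,r_tu_t,\qquad s_t^+=s_t-r_t .\tag{2}$$
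This costs $O(1+\mathrm{nnz}(u_t))$ operations. We apply the same formulas to complex states and signals.

The map $(v_t,s_t)\mapsto(v_{t+1},s_t^+)$ is the reflection with normal $(\rho u_t,-1)$. The midpoint lies on the mirror, so
$$s_t+s_t^+=\rho\,u_t^\top(v_t+v_{t+1}).\tag{3}$$

Call $\xi=(v_1,s_1,\dots,s_T)\in\mathbb R^{n+T}$ the input of the filter. Let $H_t$ be the reflection (2), acting on the state and the $t$-th signal coordinate. The whole run is the orthogonal map $\Theta_\rho=H_T\cdots H_1$, which sends $\xi$ to $(v_{T+1},s^+)$. The readout in round $t$ is
$$u_t^\top v_t=b_t^\top\xi,\qquad b_t=H_1\cdots H_{t-1}(u_t,0).$$
For a sequence of slopes $g\in[-1,1]^T$, define the symmetric matrix
$$G_\rho(g)=\sum_{t=1}^Tg_t\,b_tb_t^\top .$$
These large vectors and matrices are never stored.

**Lemma 1.**

(a) $\sum_tb_tb_t^\top\preceq2\rho^{-2}\,\mathrm{Id}$.

(b) For every $M\succeq0$,
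$$\Big|\sum_tg_t\,u_t^\top Mu_t\Big|\le\|G_\rho(g)\|\Big(\operatorname{tr}M+\rho^2\sum_tu_t^\top Mu_t\Big).$$

(c) For $\alpha\in\mathbb C$, the signal part of $\Theta_\rho(\mathrm{Id}+\alpha G_\rho(g))\xi$ can be computed online with two state vectors. Its $t$-th entry is available once $u_t$, $s_t$ and $g_t$ are known.

*Proof.* (a) Put $c_t=\rho^2\|u_t\|^2\in[0,1]$. By (2),
$$\rho\,u_t^\top v_t=\tfrac{1-c_t}2s_t+\tfrac{1+c_t}2s_t^+ .$$
This is a convex combination, so $\rho^2\sum_t(b_t^\top\xi)^2\le\|s\|^2+\|s^+\|^2\le2\|\xi\|^2$.

(b) The input with $v_1=w$ and $s_t=\rho\,u_t^\top w$ keeps the state equal to $w$. This proves the claim for $M=ww^\top$. Now sum over a spectral decomposition of $M$.

(c) Run one plain filter on $\xi$, with states $v_t$. Run a second, driven filter on $\xi$, adding $\alpha g_t(u_t^\top v_t)u_t$ to its state just before the $t$-th reflection. Since $H_T\cdots H_t(u_t,0)=\Theta_\rho b_t$, the driven run returns $\Theta_\rho\big(\xi+\alpha\sum_tg_tb_tb_t^\top\xi\big)$. ∎

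By part (b), a bound on $\|G_\rho(g)\|$ certifies that no metric is strongly correlated with the slopes.

## 4 CALF-SADL

**The base learner.** CALF works with convex, 1-Lipschitz losses defined on all of $\mathbb R$. It is a tree of depth $L\ge1$ and branching factor $D\ge2$. For failure probability $\delta$, put
$$\kappa=\lceil C_L\log(nTD/\delta)\rceil,\qquad\rho_j=D^{-j/2},\qquad K_j=2(\kappa\sqrt D)^j .$$
In each round, every node outputs a prediction $f_t$ before seeing its loss and a slope $g_t\in[-1,1]$ afterwards. A node of level 0 predicts $0$ and reports a subgradient of its loss at $0$.

A node of level $j\ge1$ uses the parameters
$$\rho=\rho_{j-1},\quad\eta=\frac1{K_{j-1}\sqrt D},\quad\lambda^2=\frac D{D+2},\quad\nu=\lambda^2\eta,\quad\sigma^2=\frac\nu{n+T},\quad S=\kappa D^j .$$
It has $D$ stages. Stage $i$ owns a child of level $j-1$, whose predictions and slopes are $f^i$ and $g^i$. Let $\Pi$ be the projection that sets the state part of an input to zero. For $z\in\mathbb C$, put
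$$N_i=-\eta\,G_\rho(g^i),\qquad A_i(z)=\Pi\,\Theta_\rho\,(\mathrm{Id}+zN_i).$$

A *cascade* of length $i$ and step $z$ is the sequence
$$\xi^1=\sigma\zeta^1,\qquad\xi^{l+1}=\lambda A_l(z)\,\xi^l+\sigma\zeta^{l+1}\quad(l<i),\tag{4}$$
where the $\zeta^l$ are independent and uniform on $\{\pm1\}^{n+T}$. Thus each layer starts from a random state and reads the previous layer's output plus noise. By Lemma 1(c), a cascade runs online with at most $2D$ state vectors. These include a plain filter on $\xi^i$, which gives the readout $b_t^\top\xi^i$ before the loss of round $t$ is seen.

Let $\mathcal Z$ be the set of $D$-th roots of unity. For each $z\in\mathcal Z$, stage $i$ runs $S$ cascades of length $i$ and step $z$. All cascades in the tree use independent signs. The offset of stage $i$ is
$$o^i_t=\frac1{DS}\sum_{z\in\mathcal Z}\ \sum_{\text{its }S\text{ cascades}}2\operatorname{Re}(z)\,|b_t^\top\xi^i|^2 .\tag{5}$$
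Stored vectors are rounded to $O(D\log(2nT))$ bits per entry.

**Algorithm 1: round $t$ at a CALF node of level $j\ge1$**

1. Receive $u_t$. Compute the offsets $o^i_t$ by (5), and obtain $f^i_t$ from each child.
2. Predict $f_t=\frac1D\sum_i(o^i_t+f^i_t)$.
3. Receive $\ell_t$. Give child $i$ the loss $a\mapsto\ell_t(o^i_t+a)$, and obtain its slope $g^i_t$.
4. Advance every cascade by one round.
5. Report $g_t=\frac1D\sum_ig^i_t$.

CALF outputs the prediction of the root, which has level $L$. Within a node, stage $i$ never influences an earlier stage, and its cascades do not use $g^i$.

There are $D^{L-j}$ nodes of level $j$, each holding at most $2D^3S$ vectors. The tree therefore holds at most
$$2L\kappa D^{L+3}\quad\text{vectors in }\mathbb C^n.\tag{6}$$

**The ensemble.** Let $[a]$ denote $a$ clipped to $[-1,1]$. Extend each loss to $\mathbb R$ by
$$\tilde\ell_t(a)=\ell_t([a])-\min\ell_t+|a-[a]| .\tag{7}$$
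The extension is convex, 1-Lipschitz and nonnegative, and $\tilde\ell_t(0)\le1$. The additive constant does not affect the algorithm.

Let $J\subseteq[1,T]$ be a dyadic interval of length $2^h$. Assign a block of $n+1$ coordinates to every dyadic subinterval of $J$. For $t\in J$, let $\tilde u_t$ equal $(u_t,1)/\sqrt{2(h+1)}$ on the $h+1$ blocks whose intervals contain $t$, and zero elsewhere. Then $\|\tilde u_t\|\le1$.

Given a budget $k$, let $D_{\max}\ge2$ be the least power of two with $D_{\max}^L\ge k$. There is one expert $E=(J,D)$ for each dyadic $J$ and each $D\in\{2,4,\dots,D_{\max}\}$. Let $Q$ be the number of experts. Expert $E$ runs CALF on $(\tilde u_t,\tilde\ell_t)_{t\in J}$ with failure probability $\delta/Q$. Its clipped prediction is $a_t(E)$.

The experts are combined with the weights of [5, 1, 2]. Each starts with weight $w(E)=1$ and has rate $\eta_E=\min\{1/2,|J|^{-1/2}\}$. With sums over the experts active at time $t$, CALF-SADL predicts and updates by
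$$\hat a_t=\frac{\sum_E\eta_Ew(E)a_t(E)}{\sum_E\eta_Ew(E)},\qquad w(E)\leftarrow w(E)\Big(1+\frac{\eta_E}2\big[\ell_t(\hat a_t)-\ell_t(a_t(E))\big]\Big).\tag{8}$$
After each update, $\log w(E)$ is rounded up to a multiple of $1/T$.

## 5 Strongly Adaptive Dynamic Regret

**Theorem 1 (Tracking with limited memory).** Let $L,k\ge1$ be integers, let $\delta\in(0,1/2]$, and put $\Lambda=\log(2nTk/\delta)$. In the setting of Section 2, with probability at least $1-\delta$, CALF-SADL satisfies
$$R_{\mathbf w}(I)\le C_L\Lambda^{L+1}\left(\frac{|I|}{\sqrt k}+\sqrt{|I|\big(1+\operatorname{tr}M_q+\gamma_{\mathbf w}(I)\big)}\right)$$
simultaneously for all intervals $I=[q,s]\subseteq[1,T]$ and all comparators $\mathbf w$.

The algorithm keeps at most $C_L\,nk^{1+4/L}\Lambda^4$ bits. After initialization, round $t$ takes at most $C_L(1+\mathrm{nnz}(u_t))k^{1+3/L}\Lambda^3$ arithmetic operations and evaluations of the loss or a subgradient.

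The algorithm is told neither the trace nor the drift, and its cost depends on neither. The comparator may have any rank. Since the bound holds on every interval, it covers abrupt changes as well as changes in the rate of drift.

The next theorem shows that both terms are needed.

**Theorem 2 (Lower bound).** Let $1\le k\le n/50$ and $n\le\tau\le T$ be integers. Consider any randomized learner that keeps at most $nk$ bits between rounds. There are a fixed sequence of pairs with hinge losses (1) and a comparator with $\operatorname{tr}M_1+\gamma_{\mathbf w}([1,T])\le\tau$ such that
$$\mathbb E\,R_{\mathbf w}([1,T])\ge\max\Big\{\frac T{20\sqrt k},\ \frac{\sqrt{T\tau}}4\Big\}.$$

Theorem 1 rests on the following guarantee for the base learner.

**Theorem 3 (Static regret of CALF).** Fix in advance vectors with $\|u_t\|\le1$ and convex, 1-Lipschitz losses $\ell_t:\mathbb R\to[0,\infty)$ with $\ell_t(0)\le1$. With probability at least $1-\delta$, the following holds for all $M^+,M^-\succeq0$, where $\bar M=M^++M^-$:
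$$\sum_t\big[\ell_t(f_t)-\ell_t(u_t^\top(M^+-M^-)u_t)\big]\le L+2\kappa^L\Big(D^{L/2}\operatorname{tr}\bar M+D^{-L/2}\sum_tu_t^\top\bar Mu_t\Big).$$

## 6 Results

Fix $c>0$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, with constants and exponents depending on $c$. These factors are large, and we make no claim about practical performance.

### 6.1 Memory for a Given Accuracy

**Corollary 1.** In the setting of Section 2, let $\epsilon\in(0,1)$. With $\tilde O(n\epsilon^{-2-c})$ bits and $\tilde O((1+\mathrm{nnz}(u_t))\epsilon^{-2-c})$ operations per round, one can guarantee with high probability that, on every interval,
$$R_{\mathbf w}(I)\le\epsilon|I|+\tilde O\Big(\sqrt{|I|(1+\operatorname{tr}M_q+\gamma_{\mathbf w}(I))}\Big).$$
If $n^{-1/2}\le\epsilon\le1/40$, then expected regret below $2\epsilon T$ requires $\Omega(n\epsilon^{-2})$ bits, even against a fixed metric of trace at most $n$.

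*Proof.* In Theorem 1, take $L\ge8/c$ and let $k$ be $\epsilon^{-2}$ times a sufficiently large polylogarithmic factor. For the converse, use the first construction of Section 11 with $k=\lfloor(40\epsilon)^{-2}\rfloor$. ∎

### 6.2 Predicting Matrix Entries

In the problem of [8], the learner predicts one entry of a matrix per round under a convex, 1-Lipschitz loss. It competes with matrices $W\in[-1,1]^{m\times m}$ for which
$$\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}=M^+-M^-,$$
where $M^\pm\succeq0$ have diagonal entries at most $\beta$ and total trace at most $\tau$.

**Corollary 2.** Suppose that the entries and losses are fixed in advance and that $\beta T\ge\tau\ge1$. Then regret $\tilde O(\sqrt{\beta\tau T})$ is attainable with high probability using $\tilde O((\beta T/\tau)^{1+c})$ operations per round.

*Proof.* For entry $(i,i')$, use $u=(e_i+e_{m+i'})/\sqrt2$. Then $u^\top(M^+-M^-)u=W_{ii'}$ and $u^\top\bar Mu\le4\beta$. Apply Theorem 3 to the losses (7), with $L\ge3/c$ and the least $D\ge2$ such that $D^L\ge\beta T/\tau$. Clip the predictions. The cost follows from (6). ∎

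For online max-cut and online gambling, $\beta=\tilde O(1)$ and $\tau=\tilde O(m)$ by [8]. Against an oblivious sequence with $T\ge m$, regret $\tilde O(\sqrt{mT})$ therefore costs $\tilde O((T/m)^{1+c})$ operations per round. The algorithm of [8] takes $\tilde O(m^3)$, and also handles adaptive adversaries.

## 7 Conclusion and Future Work

In the parameter range of Theorem 2, the minimax dynamic regret with $nk$ bits is $T/\sqrt k+\sqrt{T\tau}$, up to logarithms and an arbitrarily small power of $k$. Thus the effects of limited memory and of drift add.

Several questions remain. CALF predicts with a quadratic form that is generally indefinite, and we do not know whether the same trade-off can be reached with positive semidefinite outputs. Our analysis does not cover adversaries who react to the scores. It would also be useful to remove the factor $k^c$, and to settle the memory requirement when the trace is much smaller than $n$.

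## 8 Regret of the Ensemble

The following argument is that of [5].

**Lemma 2.** For every expert $E=(J,D)$,
$$\sum_{t\in J}\big[\ell_t(\hat a_t)-\ell_t(a_t(E))\big]\le(4\log Q+6)\sqrt{|J|}.$$

*Proof.* Put $\Delta_t(E)=\frac12[\ell_t(\hat a_t)-\ell_t(a_t(E))]\in[-1,1]$. By convexity and (8), the sum of $\eta_Ew(E)\Delta_t(E)$ over the active experts is at most zero. So the total weight of all $Q$ experts increases only through rounding, by a factor of at most $e^{1/T}$ per round. Hence $\log w(E)\le1+\log Q$ at all times.

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\eta_E\sum_{t\in J}\Delta_t(E)-\eta_E^2|J|\le1+\log Q.$$
Now use $1/\eta_E\le2\sqrt{|J|}$ and $\eta_E|J|\le\sqrt{|J|}$. ∎

## 9 Regret of CALF

We first control the rounding, and then prove two deterministic lemmas.

**Lemma 3.** Compare the offsets used by a node with those given by (4) and (5) in exact arithmetic, for the same signs and slopes. With $O(D\log(2nT))$ bits per entry, the two sequences differ by at most $1/(4D)$ in $\ell_1$ norm at each stage.

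*Proof.* The reflections are orthogonal, $|z\eta g_t|\le1$, and $\|\sigma\zeta^l\|\le1$. So a layer multiplies norms by at most $T+1$, and all exact states have norm at most $(T+2)^D$.

Suppose that each rounding moves a vector by at most $\omega$, and that the input of a layer has error $\Delta$. The plain run then has error at most $\Delta+(T+1)\omega$, and the driven run has at most $T+1$ times this error. All errors are therefore at most $(T+2)^{O(D)}\omega$. By (5), it suffices to take $\omega=(T+2)^{-O(D)}$. ∎

**Lemma 4.** Let $\Psi$ be a vector-valued polynomial with $\|\Psi(0)\|=1$. Suppose that $\|\Psi(z)\|^2\le e^{|z|^2}$ for purely imaginary $z$, and that $\|\Psi(z)\|^2\le B$ for $|z|\le1$. Then, for real $x$,
$$\Big|\tfrac12\tfrac d{dx}\|\Psi(x)\|^2\big|_{x=0}\Big|\le\tfrac2\pi\log(eB).$$

*Proof.* The function $\phi(z)=\log\|e^{z^2/2}\Psi(z)\|$ is subharmonic. It is at most $0$ on the imaginary axis and at most $\frac12\log(eB)$ on the unit disk.

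On the right half-disk, $\frac4\pi\operatorname{Re}\arctan z$ is bounded and harmonic. Its boundary values are $0$ on the open diameter and $1$ on the open arc. The maximum principle, with the two corners as exceptional points, gives
$$\phi(x)\le\tfrac2\pi\log(eB)\arctan x\qquad(0<x<1).$$
Since $\phi(0)=0$, dividing by $x$ and letting $x\downarrow0$ gives the upper bound on the derivative. Applying this to $\Psi(-z)$ gives the lower bound. ∎

The next lemma turns the children's certificates into one for the parent, at a smaller coupling. For $1\le l\le i\le D$, write $P_{l,i}(z)=A_{i-1}(z)\cdots A_l(z)$, with $P_{i,i}=\mathrm{Id}$.

**Lemma 5.** Suppose that $\|N_i\|\le D^{-1/2}$ for all $i$, and that $\|P_{l,i}(z)\|\le U$ for all $l\le i\le D$ and all $z\in\mathcal Z$. Then $g=\frac1D\sum_ig^i$ satisfies
$$\|G_{\rho/\sqrt D}(g)\|\le\frac{14}\eta\log(11D^5U^2).$$

*Proof.* Run the filter with coupling $\rho/\sqrt D$ on a real unit input $(w_1,\bar s)$. Let $w_t$ be its states and $\bar s^+$ its output. We must bound $|\sum_tg_t(u_t^\top w_t)^2|$.

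*Step 1: reproduce these states at coupling $\rho$.* Define
$$r=\frac{\bar s-\bar s^+}{\sqrt D},\qquad s=\frac{\sqrt D}2(\bar s+\bar s^+)+\frac r2,\qquad s^+=s-r .$$
By (2), $w_{t+1}=w_t+\rho r_tu_t$. By (3), $s_t=\frac\rho2u_t^\top(w_t+w_{t+1})+\frac{r_t}2$. Together these give
$$s_t-\rho\,u_t^\top w_t=(1+\rho^2\|u_t\|^2)\,r_t/2 .$$
So the filter with coupling $\rho$ and input $\xi=(w_1,s)$ has the same states $w_t$, and its output is $s^+$. Consequently,
$$\sum_{i=1}^D\xi^\top N_i\xi=-\eta D\sum_tg_t(u_t^\top w_t)^2 .\tag{9}$$

The vectors $w_1$, $\bar s$ and $\bar s^+$ have norm at most one. Hence $\|r\|\le2/\sqrt D$ and $\|s\|,\|s^+\|\le2\sqrt D$. Put
$$\chi=\sqrt{1-1/D},\qquad p=\sqrt D\,(s-\chi s^+).$$
Since $1-\chi\le1/D$, we have $\|p\|\le\sqrt D\|r\|+\|s^+\|/\sqrt D\le4$.

*Step 2: build a test polynomial.* Take $2D+1$ registers. One signal register holds $s$, another $D$ registers hold copies of $w_1$, and the last $D$ hold copies of $p$. Their total squared norm is
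$$\mathcal E=\|s\|^2+D\|w_1\|^2+D\|p\|^2\le21D .$$
We may assume $\mathcal E>0$, since otherwise (9) vanishes. For $i=1,\dots,D$, perform three operations:

1. Apply $\mathrm{Id}+zN_i$ to the pair formed by the $i$-th copy of $w_1$ and the signal register.
2. Apply $\Theta_\rho$ to the same pair.
3. Apply the orthogonal map $(s',p)\mapsto(\chi s'+p/\sqrt D,\ s'/\sqrt D-\chi p)$ to the signal register and the $i$-th copy of $p$.

Let $\psi_i(z)$ be the pair on which $\mathrm{Id}+zN_i$ acts. Let $\Psi(z)$ be the final content of all registers. Only the first operation changes the total norm, so
$$\|\Psi(z)\|^2=\mathcal E+\sum_{i=1}^D\big(\|(\mathrm{Id}+zN_i)\psi_i(z)\|^2-\|\psi_i(z)\|^2\big).\tag{10}$$
At $z=0$ the signal register returns to $\chi s^++p/\sqrt D=s$ after every step. Thus $\psi_i(0)=\xi$ for all $i$, and (10) gives
$$\|\Psi(0)\|^2=\mathcal E,\qquad\tfrac12\tfrac d{dx}\|\Psi(x)\|^2\big|_{x=0}=\sum_i\xi^\top N_i\xi .\tag{11}$$

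*Step 3: bound the polynomial.* For purely imaginary $z$, the symmetry of $N_i$ gives $\|\mathrm{Id}+zN_i\|^2\le1+|z|^2/D$. Hence $\|\Psi(z)\|^2\le e^{|z|^2}\mathcal E$.

Each $P_{l,i}$ is a polynomial of degree less than $D$. By Fourier inversion on $\mathcal Z$, its coefficients have norm at most $U$. So $\|P_{l,i}(z)\|\le DU$ on the unit disk. Moreover,
$$\psi_1=\xi,\qquad\psi_{i+1}=\chi A_i(z)\psi_i+(w_1,p/\sqrt D),$$
and both $\xi$ and $(w_1,p/\sqrt D)$ have norm at most $\sqrt{\mathcal E}$. Unrolling the recursion gives $\|\psi_i(z)\|\le D^2U\sqrt{\mathcal E}$ for $|z|\le1$. Since $\|\mathrm{Id}+zN_i\|\le2$ there and $U\ge1$, equation (10) gives $\|\Psi(z)\|^2\le4D^5U^2\mathcal E$.

Apply Lemma 4 to $\Psi/\sqrt{\mathcal E}$. By (9) and (11),
$$\eta D\Big|\sum_tg_t(u_t^\top w_t)^2\Big|\le\frac2\pi\log(4eD^5U^2)\cdot21D\le14D\log(11D^5U^2).\qquad∎$$

We use the following result of Achlioptas [22]. Let $b$ be a real vector, let $\zeta_1,\dots,\zeta_S$ be independent uniform sign vectors, and let $0<\beta<1$. Then
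$$\Pr\Big\{\Big|\frac1S\sum_{m=1}^S(b^\top\zeta_m)^2-\|b\|^2\Big|>\beta\|b\|^2\Big\}\le2e^{-S\beta^2/12}.\tag{12}$$

**Proof of Theorem 3.** Let $\ell_t^*(g)=\sup_a(ga-\ell_t(a))$. Define the *gap* of a node, with respect to the losses it receives, by
$$\Gamma=\sum_t\big[\ell_t(f_t)+\ell_t^*(g_t)\big].$$
For every real sequence $a_t$,
$$\sum_t[\ell_t(f_t)-\ell_t(a_t)]\le\Gamma-\sum_tg_ta_t .\tag{13}$$

Put $V_j=(T+L)(7D^L)^{L-j}$. Set $\delta_0=0$ and $\delta_j=D(\delta_{j-1}+4TDe^{-\kappa/192})$. If the constant in the definition of $\kappa$ is large enough, then
$$\delta_L\le8TD^{L+1}e^{-\kappa/192}\le\delta,\qquad\kappa\ge14\log\big(165D^7(n+T)V_0\big).\tag{14}$$

**Claim.** *Run a node of level $j$ on fixed nonnegative, convex, 1-Lipschitz losses with $\sum_t\ell_t(0)\le V_j$. With probability at least $1-\delta_j$,*
$$\Gamma\le j\qquad\text{and}\qquad\|G_{\rho_j}(g)\|\le K_j .$$

The theorem follows from the case $j=L$, together with (13) and Lemma 1(b) applied to $M^+$ and $M^-$.

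We prove the claim by induction. At level 0, the slope is a subgradient at $0$, so $\Gamma=0$. Lemma 1(a) gives $\|G_1(g)\|\le2$. Now let $j\ge1$. Since $K_{j-1}\ge2D^{(j-1)/2}$,
$$\eta\rho^{-2}\le\tfrac12D^{j/2-1}.\tag{15}$$

*Conditional means.* Define
$$X_1(z)=\sigma^2\mathrm{Id},\qquad X_{i+1}(z)=\lambda^2A_i(z)X_i(z)A_i(z)^*+\sigma^2\mathrm{Id},$$
$$\Phi_i=\frac1D\sum_{z\in\mathcal Z}\operatorname{tr}X_i(z),\qquad\bar o^{\,i}_t=\frac1D\sum_{z\in\mathcal Z}2\operatorname{Re}(z)\,b_t^\top X_i(z)b_t .$$
Then $\Phi_1=\nu$, and $\Phi_i\ge\nu$ for all $i$.

We reveal the randomness in stage order, over the whole horizon at once. For each stage we reveal first the signs of its cascades and then the randomness of its child. The earlier stages determine $g^1,\dots,g^{i-1}$. Given these, $\xi^i$ is a fixed linear image of fresh signs, with second moment $X_i(z)$.

We show by an inner induction that, outside the failure events below,
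$$\Phi_i\le2i\nu V_j .\tag{16}$$
This is clear for $i=1$. Assume it for some $i\le D$.

*The offset is accurate.* Apply (12), with $\beta=\frac14D^{-j/2}$, to the real and imaginary parts of each readout. Except with probability $4TDe^{-\kappa/192}$, for all $t$ and $z$ the sample mean of $|b_t^\top\xi^i|^2$ is within a factor $1\pm\beta$ of $b_t^\top X_i(z)b_t$. By Lemma 1(a), Lemma 3 and (15),
$$\eta\|o^i-\bar o^{\,i}\|_1\le4\beta\eta\rho^{-2}\Phi_i+\frac\eta{4D}\le\frac{\Phi_i}D .\tag{17}$$
The last step also uses $\eta\le2\nu\le2\Phi_i$.

*The child succeeds.* Lemma 1(a) gives $\|\bar o^{\,i}\|_1\le4\rho^{-2}\Phi_i$. By (15)–(17) and $\nu\le\eta$,
$$\|o^i\|_1\le(4\eta\rho^{-2}D+1)\cdot2V_j\le6D^LV_j .$$
Hence $\sum_t\ell_t(o^i_t)\le V_j+\|o^i\|_1\le V_{j-1}$.

The child's losses are now fixed, and its randomness is fresh. So, except with probability $\delta_{j-1}$, its gap satisfies $\Gamma^i\le j-1$, and
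$$\|N_i\|\le\eta K_{j-1}=D^{-1/2}.$$
The conjugate of $\ell_t(o+\cdot)$ is $g\mapsto\ell_t^*(g)-go$. Therefore
$$\Gamma^i=\sum_t\big[\ell_t(o^i_t+f^i_t)+\ell_t^*(g^i_t)\big]-\langle g^i,o^i\rangle .\tag{18}$$
Since $\ell_t\ge0$ and $\ell_t^*\ge-\ell_t(0)$, it follows that $-\langle g^i,o^i\rangle\le j-1+V_j$.

*The potential.* The map $\Pi\Theta_\rho$ is a contraction. Expanding $\operatorname{tr}[(\mathrm{Id}+zN_i)X_i(z)(\mathrm{Id}+\bar zN_i)]$ and averaging over $\mathcal Z$ gives
$$\Phi_{i+1}\le\lambda^2\big[(1+1/D)\Phi_i-\eta\langle g^i,\bar o^{\,i}\rangle\big]+\nu .$$
Using (17) and $\lambda^2(1+2/D)=1$, we obtain
$$\Phi_{i+1}\le\Phi_i+\nu\big(1-\langle g^i,o^i\rangle\big).\tag{19}$$
The increment is at most $\nu(j+V_j)\le2\nu V_j$. This completes the inner induction. The total failure probability over the $D$ stages is at most $\delta_j$.

*The gap.* Sum (19) over $i$. Since $\Phi_{D+1}\ge\nu=\Phi_1$, we get $\frac1D\sum_i\langle g^i,o^i\rangle\le1$. The convexity of $\ell_t$ and $\ell_t^*$, together with (18), gives
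$$\Gamma\le\frac1D\sum_i\big(\Gamma^i+\langle g^i,o^i\rangle\big)\le j .$$

*The certificate.* For $l\le i\le D$ and $z\in\mathcal Z$, we have
$$X_i(z)\succeq\sigma^2\lambda^{2(i-l)}P_{l,i}(z)P_{l,i}(z)^*.$$
Also $\lambda^{2D}\ge e^{-2}$. By (16),
$$\|P_{l,i}(z)\|^2\le\frac{e^2D\,\Phi_i}{\sigma^2}\le15D^2(n+T)V_0 .$$
Lemma 5 and (14) now give $\|G_{\rho_j}(g)\|\le\kappa/\eta=K_j$. This proves the claim. ∎

## 10 CALF-SADL Bound

We now prove Theorem 1. Each expert works in dimension at most $2T(n+1)$, and $Q\le2T\log_2D_{\max}$. So every expert has $\kappa\le C_L\Lambda$. With probability at least $1-\delta$, Theorem 3 holds for all experts. We work on this event.

Fix $I=[q,s]$ and a comparator $\mathbf w$, and put $\tau=1+\operatorname{tr}M_q+\gamma_{\mathbf w}(I)$.

**A drifting metric becomes static after lifting.** Let $J\subseteq I$ be dyadic of length $2^h$. Put
$$W_t^+=\operatorname{diag}(M_t^{1/2},0),\qquad W_t^-=\operatorname{diag}(0,\dots,0,\sqrt{\mu_t}).$$
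For each sign, form a tall matrix $\tilde W$ with one block for each dyadic $J'\subseteq J$. The block of $J$ itself is $\sqrt{2(h+1)}\,W_{\min J}$. The block of an interval $J'$ with parent $J''$ is $\sqrt{2(h+1)}\,(W_{\min J'}-W_{\min J''})$.

The blocks along the intervals containing $t$ telescope, so $\tilde W^\top\tilde u_t=W_t\,(u_t,1)$. With $M^\pm=\tilde W^\pm(\tilde W^\pm)^\top$, this gives
$$\tilde u_t^\top(M^+-M^-)\tilde u_t=u_t^\top M_tu_t-\mu_t,\qquad\tilde u_t^\top\bar M\tilde u_t\le2 .$$

The Powers–Størmer inequality [23] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. A left child contributes a zero block. A right child of $J''$ contributes at most $2(h+1)\gamma_{\mathbf w}(J'')$ to $\operatorname{tr}\bar M$. The parents at each depth are disjoint, and $\operatorname{tr}M_{\min J}+\mu_{\min J}\le\tau$. Hence
$$\operatorname{tr}\bar M\le\tau':=2(h+1)^2\tau .$$

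**Regret.** By Theorem 3 and (7), the regret of expert $(J,D)$ on $J$ is at most
$$L+2\kappa^L\big(D^{L/2}\tau'+2D^{-L/2}|J|\big).$$
If $\tau'\le|J|$, choose the least $D$ in the grid with $D^{L/2}\ge\min\{\sqrt k,\sqrt{|J|/\tau'}\}$. Then $D^{L/2}$ exceeds this minimum by a factor of at most $2^{L/2}$. If $\tau'>|J|$, use the trivial bound $2|J|\le2\sqrt{|J|\tau'}$.

In both cases, Lemma 2 yields
$$R_{\mathbf w}(J)\le C_L\Lambda^{L+1}\big(|J|/\sqrt k+\sqrt{|J|\tau}\big).$$
The interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|I|}$. Adding the bounds proves the regret statement.

**Resources.** In any round, $O(\log 2T)$ intervals $J$ are active, and each of their experts has $O(\log 2T)$ active blocks. The update (2) changes only coordinates in the support of $\tilde u_t$. An expired block is never read again, so its space can be reused. A time stamp on each coordinate lets us draw its initial signs when it is first touched.

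The sum of (6) over the grid of values of $D$ is at most $C_Lk^{1+3/L}\Lambda$. So the algorithm stores at most $C_Lnk^{1+3/L}\Lambda^3$ numbers. It touches at most $C_L(1+\mathrm{nnz}(u_t))k^{1+3/L}\Lambda^3$ of them in round $t$.

By Lemma 3, each number needs at most $C_Lk^{1/L}\Lambda$ bits. The time stamps and log-weights need $O(\Lambda)$ bits each. ∎

## 11 Lower Bound

We prove the two bounds of Theorem 2 separately. In each case the instance is random, and averaging gives a fixed instance. The learner may know $t$ and may read a random string at no cost in memory.

**The memory term.** Put $h=25k$ and $\theta=1/(2\sqrt h)$. Form $\lfloor n/(2h)\rfloor$ disjoint groups of coordinates, each with $h$ left items and $h$ right items. There are $m\ge nh/4$ left–right pairs within groups. Give each such pair $(i,i')$ an independent uniform label $y_{ii'}\in\{\pm1\}$.

In each round, draw one of these pairs uniformly and independently. Present $u_t=(e_i-e_{i'})/\sqrt2$, with the loss (1) for the label $y_{ii'}$.

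Within each group, map the right items to the standard basis of $\mathbb R^h$, and map left item $i$ to the unit vector $(y_{ii'})_{i'}/\sqrt h$. Map unused coordinates to zero. Let $M$ be half the Gram matrix of these vectors, and let $\mu=1/2$. Then
$$\operatorname{tr}M\le n/2,\qquad u_t^\top Mu_t=\tfrac12-\theta y_t\le1 .$$
This fixed comparator has zero loss.

Now fix a round and the learner's random string. The learner's memory selects one of at most $2^{nk}$ maps from pairs to scores. For each map, let $\varphi=[\hat a/\theta]\in[-1,1]^m$, and note that
$$(\theta+y\hat a)_+\ge\theta\,(1+y[\hat a/\theta]).$$
The maximal inequality for sums of random signs gives
$$\mathbb E\max_\varphi\Big(-\frac1m\langle y,\varphi\rangle\Big)\le\sqrt{\frac{2nk\log2}m}\le\sqrt{\frac{8\log2}{25}}<\frac12 .$$
The current pair is independent of the labels and the memory. So the learner's expected loss in each round is at least $\theta/2=1/(20\sqrt k)$.

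**The drift term.** This construction is standard. Take $u_t=e_1$, margin $\theta=1$, and independent uniform labels. Every learner has expected loss $1$ per round.

Split the horizon into $\tau$ blocks, each of length at least $T/(2\tau)$. Take $\mu_t=1/2$, and on each block choose the better of $M=0$ and $M=e_1e_1^\top$. Then $\operatorname{tr}M_1+\gamma_{\mathbf w}([1,T])\le\tau$.

By Khintchine's inequality, on a block of length $m$ the comparator's expected advantage is $\frac12\mathbb E|\sum y_t|\ge\frac12\sqrt{m/2}$. Summing over the blocks gives $\sqrt{T\tau}/4$. ∎
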